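\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\m}{\mathfrak m}
\newcommand{\tl}{\trianglelefteq}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Risk Measures with Equivalence in Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk measure satisfies equivalence in model aggregation for convex polytopes (cEMA) if its worst case over the mixtures of finitely many models equals its value at their supremum in a stochastic order. Mao, Wang and Wu proved that cEMA, translation invariance, positive homogeneity and lower semicontinuity single out Value-at-Risk (VaR) for first-order dominance and Expected Shortfall (ES) for increasing convex order. We determine all lower semicontinuous functionals with cEMA, for both orders, assuming neither translation invariance nor positive homogeneity. They are the suprema of increasing lower semicontinuous functions of two statistics: one VaR (respectively, one ES) and the largest possible loss. This settles the case of bounded losses, which those authors left open. On spaces of unbounded losses we also obtain the full classification when lower semicontinuity is the omitted axiom, and we characterize adjusted ES among convex risk measures.
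\end{abstract}

\section{Introduction}

A loss is often described by a set $\mathcal F$ of competing distributions. Given a risk measure $\rho$, a prudent analyst can proceed in two ways:
\begin{enumerate}[(i)]
\item report the worst-case risk $\sup_{F\in\mathcal F}\rho(F)$;
\item form the least distribution $\bigvee\mathcal F$ that dominates $\mathcal F$ in a stochastic order, and report $\rho(\bigvee\mathcal F)$.
\end{enumerate}
The second is the model aggregation (MA) approach of Mao, Wang and Wu \cite{MWW}. It produces one conservative model that can be reused for many criteria. It is therefore useful to know when this convenience leaves the reported risk unchanged, that is, when
\begin{equation}\label{eq:ema}
\rho\Big(\bigvee\mathcal F\Big)=\sup_{F\in\mathcal F}\rho(F).
\end{equation}
The property cEMA requires \eqref{eq:ema} for every convex polytope $\mathcal F$. Theorem 6 of \cite{MWW} considers real-valued functionals on the distributions with finite mean that are translation invariant, positively homogeneous and lower semicontinuous. Among these, cEMA characterizes VaR for first-order dominance and ES for increasing convex order. The proof starts from min--max representations that depend on translation invariance and positive homogeneity.

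Subsequent characterizations concern \emph{max-stability}, which requires \eqref{eq:ema} for finite sets without taking mixtures. Chambers, Miller, Wang and Wu \cite{CMWW} treat first-order dominance without translation invariance, and Kupper and Zapata \cite{KZ} treat a countable version for general orders. Max-stability is stronger than cEMA and excludes ES at every level in $(0,1)$ \cite[Example 1]{MWW}. These results leave the following questions.
\begin{enumerate}[Q1.]
\item Which lower semicontinuous functionals satisfy cEMA, if no other axiom is imposed?
\item What do the four axioms of \cite{MWW} characterize for bounded losses? This is posed as an open problem in \cite[Remark EC.3]{MWW}.
\item What happens to their theorem if lower semicontinuity is removed?
\item Which convex risk measures satisfy cEMA for increasing convex order?
\end{enumerate}

After fixing notation in Section \ref{sec:pre}, we answer Q1 in Section \ref{sec:main} by a representation that has the same form for both orders. It also shows that mixtures of two models suffice to test \eqref{eq:ema} for all convex sets. Section \ref{sec:std} answers Q2--Q4, and Section \ref{sec:end} concludes. Proofs are in the appendices. They rest on a planar argument (Lemma \ref{lem:square}) that turns cEMA into a local form of max-stability and uses no other axiom.

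\section{Preliminaries and notation}\label{sec:pre}

We work on a nonatomic probability space, and $U$ denotes a uniform random variable on $(0,1)$. Distributions are identified with their cdfs, and $F^{-1}$ is the left quantile function. Let $\M_p$ be the set of distributions of elements of $L^p$. Thus $\M_0$ contains all distributions and $\M_\infty$ those with compact support. We write $\delta_x$ for a point mass, $\m(F)$ for the mean, and
\[
T(F)=\inf\{x:F(x)=1\}\in(-\infty,\infty]
\]
for the upper endpoint. Linear combinations of distributions are combinations of measures. For $s>0$ and $t\in\R$, the distribution of $sX+t$ with $X\sim F$ is denoted by $F^{s,t}$. Monotonicity is meant in the weak sense.

\subsection{The two stochastic orders}

For $\alpha\in(0,1)$, let $\VaR_\alpha(F)=F^{-1}(\alpha)$. For $\alpha\in[0,1)$, let $\VaR^+_\alpha(F)=\inf\{x:F(x)>\alpha\}$. For $F\in\M_1$, put
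\[
\pi_F(x)=\int (y-x)_+\,dF(y),\qquad E_F(\alpha)=\int_\alpha^1F^{-1}(s)\,ds,\qquad \ES_\alpha(F)=\frac{E_F(\alpha)}{1-\alpha}\quad(\alpha<1).
\]
These functions satisfy the standard conjugacy relations (see \cite{RU})
\begin{equation}\label{eq:conj}
\pi_F(x)=\max_{\alpha\in[0,1]}\{E_F(\alpha)-(1-\alpha)x\},\qquad
E_F(\alpha)=\inf_{x\in\R}\{\pi_F(x)+(1-\alpha)x\},
\end{equation}
where the maximum is attained at $\alpha=F(x)$.

To treat both orders together, fix $i\in\{1,2\}$ and $\M=\M_p$, with the following conventions.
\begin{center}
\begin{tabular}{c|cccc}
 & order $\preceq$ & range of $p$ & $u_F$ & $R_\alpha$\\ \hline
$i=1$ & first-order dominance $\preceq_1$ & $[0,\infty]$ & $1-F$ & $\VaR_\alpha$\\
$i=2$ & increasing convex order $\preceq_2$ & $[1,\infty]$ & $\pi_F$ & $\ES_\alpha$
\end{tabular}
\end{center}
Then $F\preceq G$ means $u_F\le u_G$, or equivalently $R_\alpha(F)\le R_\alpha(G)$ for all $\alpha\in(0,1)$. The map $F\mapsto u_F$ is affine and injective, and $u_F(x)>0$ if and only if $x<T(F)$.

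A nonempty set $\mathcal F\subseteq\M$ \emph{has a supremum} if $\sup_{F\in\mathcal F}u_F=u_K$ for some $K\in\M$, and then we write $K=\bigvee\mathcal F$. Finite sets have a supremum, as do all subsets of $\M=\M_1$ that are bounded from above \cite[Proposition EC.1]{MWW}. A set and its convex hull have the same supremum. We write $F\vee G$ for $\bigvee\{F,G\}$.

\subsection{Properties of risk measures}

For $\rho:\M\to\R$, let $\widetilde\rho(X)=\rho(F)$ when $X\sim F$. The mapping $\rho$ is \emph{translation invariant} if $\rho(F^{1,t})=\rho(F)+t$ for all $t$, \emph{positively homogeneous} if $\rho(F^{s,0})=s\rho(F)$ for all $s>0$, and \emph{convex} if $\widetilde\rho$ is convex. It is \emph{consistent} if it is increasing for $\preceq$. As in \cite{MWW}, \emph{lower semicontinuity} refers to convergence in distribution.
\begin{itemize}
\item[] \emph{cEMA}: \eqref{eq:ema} holds whenever $\mathcal F$ is the convex hull of finitely many elements of $\M$.
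\item[] \emph{Pairwise cEMA}: $\rho(F\vee G)=\sup_{\lambda\in[0,1]}\rho(\lambda F+(1-\lambda)G)$ for all $F,G\in\M$.
\end{itemize}
We write $\preceq_i$-cEMA when the order needs emphasis. Pairwise cEMA implies consistency, and hence monotonicity of $\widetilde\rho$. Both versions are preserved by pointwise suprema of functionals.

Two known facts will be used.
\begin{enumerate}[(F1)]
\item For $\alpha\in(0,1)$, $R_\alpha$ is lower semicontinuous. The map $\alpha\mapsto R_\alpha(F)$ is increasing and left-continuous, and tends to $T(F)$ as $\alpha\uparrow1$. In particular, $T$ is consistent and lower semicontinuous.
\item For $\alpha\in(0,1)$, $R_\alpha$ satisfies \eqref{eq:ema} for every convex set that has a supremum. The mean $\ES_0$ satisfies $\preceq_2$-cEMA. See \cite[Theorem 1 and Proposition EC.1]{MWW}; the case of ES and polytopes is due to Zhu and Fukushima \cite{ZF}.
\end{enumerate}

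\section{Characterization under lower semicontinuity alone}\label{sec:main}

By (F2), each $R_\alpha$ satisfies cEMA. The endpoint $T$ behaves in a special way: adding an arbitrarily small share of $G$ to a mixture raises its endpoint to at least $T(G)$. Thus $R_\alpha$ and $T$ can be brought close to their worst cases simultaneously within a convex set. The main result says that these observations account for every example.

\begin{theorem}\label{th:main}
For $\rho:\M\to\R$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\rho$ is lower semicontinuous and satisfies pairwise cEMA.
\item $\rho$ is lower semicontinuous and satisfies cEMA.
\item $\rho$ is lower semicontinuous and satisfies \eqref{eq:ema} for every convex set that has a supremum.
\item There are lower semicontinuous functions $\psi_\alpha:\R\times(-\infty,\infty]\to[-\infty,\infty]$, increasing in both arguments, such that
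\begin{equation}\label{eq:rep}
\rho(F)=\sup_{\alpha\in(0,1)}\psi_\alpha\big(R_\alpha(F),T(F)\big),\qquad F\in\M.
\end{equation}
\end{enumerate}
In this case one may take
\begin{equation}\label{eq:psi}
\psi_\alpha(r,y)=\sup_{r'<r,\ y'<y}\ \inf\{\rho(G):G\in\M,\ R_\alpha(G)>r',\ T(G)>y'\}.
\end{equation}
\end{theorem}

The endpoint cannot be omitted from \eqref{eq:rep}, even for translation invariant functionals on $\M_1$.

\begin{example}
Fix $\alpha\in(0,1)$ and let $\rho=\min\{R_\alpha+1,T\}$. This functional is real-valued, translation invariant and of the form \eqref{eq:rep}. Take $K$ with $R_\alpha(K)=0$ and $T(K)=1$, so that $\rho(K)=1$. For each $\beta\in(0,1)$ there is $G$ with $\rho(G)=0$ and $R_\beta(G)\ge R_\beta(K)$. Indeed, use $\delta_0$ if $\beta\le\alpha$, and otherwise use the uniform distribution with $R_\alpha(G)=-1$ and $R_\beta(G)=1$. A representation $\rho=\sup_\beta\phi_\beta(R_\beta)$ with increasing $\phi_\beta$ would therefore give $\rho(K)\le0$.
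\end{example}

\begin{remark}
Theorem 1 of \cite{CMWW} represents the nondegenerate, lower semicontinuous, $\preceq_1$-max-stable functionals on $\M_\infty$ as $\sup_x\phi(x,F(x))$. Theorem \ref{th:main} locates the difference between the two axioms. A consistent, lower semicontinuous $\rho$ satisfies $\preceq_1$-cEMA if and only if
\[
\rho(F\vee G)=\max\{\rho(F),\rho(G)\}\quad\text{whenever }T(F)=T(G).
\]
Necessity follows from \eqref{eq:rep}. For sufficiency, apply the identity to $(1-\theta)F+\theta G$ and $\theta F+(1-\theta)G$, and let $\theta\downarrow0$ to obtain pairwise cEMA.
\end{remark}

\begin{remark}
Formula \eqref{eq:psi} follows the construction of risk functions in quasiconvex duality \cite{CMMM,DK}. A related representation, with one statistic in each term, appears in \cite[Theorem 4.1]{KZ}. That theorem assumes countably upward directed sublevel sets, and its penalties satisfy a corresponding stability condition. Under cEMA the sublevel sets need not be directed, and no condition links the different $\psi_\alpha$ in \eqref{eq:rep}.
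\end{remark}

\section{Characterizations under other standard properties}\label{sec:std}

All results in this section also hold with pairwise cEMA in place of cEMA.

\subsection{Bounded losses}

It was observed in \cite[Remark EC.3]{MWW} that $\lambda R_\alpha+(1-\lambda)T$ satisfies all four axioms on $\M_\infty$. Part (a) below solves the problem posed there. Part (b) is the theorem of \cite{MWW}, in the generality of their Theorems EC.1 and EC.2; we include it because the same short argument yields it.

\begin{theorem}\label{th:bdd}
A mapping $\rho:\M_p\to\R$ satisfies translation invariance, positive homogeneity, lower semicontinuity and cEMA if and only if it has the following form.
\begin{enumerate}[(a)]
\item For $p=\infty$: there is a nonempty set $S\subseteq(0,1)\times[0,1]$ such that
\[
\rho=\sup_{(\alpha,\lambda)\in S}\{\lambda R_\alpha+(1-\lambda)T\}.
\]
\item For $p<\infty$: $\rho=R_\alpha$ for some $\alpha\in(0,1)$.
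\end{enumerate}
\end{theorem}

\begin{example}
The supremum in (a) is needed. Suppose that $\rho=\max\{R_{2/3},(R_{1/3}+T)/2\}$ were equal to $\lambda R_\alpha+(1-\lambda)T$. Consider Bernoulli distributions with success probability $q$. The limit of $\rho$ as $q\downarrow0$ forces $\lambda=1/2$, and the infimum of those $q$ for which $\rho=1$ forces $\alpha=2/3$. But $\rho<(R_{2/3}+T)/2$ at the uniform distribution on $[0,1]$.
\end{example}

\subsection{Removing lower semicontinuity}

Without continuity, the confidence level may depend on how heavy the right tail is. Write $F\tl G$ if, for some $C>0$,
\[
u_F(Cx)\le C\,u_G(x)\quad\text{for all sufficiently large }x.
\]
This is a preorder implied by $\preceq$. The distributions $F$ and $F^{s,t}$ are equivalent under it, and $F\tl G$ holds for every $G$ if $T(F)<\infty$. A \emph{level function} is a map $a:\M\to[0,1)$ such that $F\tl G$ implies $a(F)\le a(G)$. Its smallest value is $a(\delta_0)$.

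\begin{theorem}\label{th:nocont}
Let $p<\infty$ and $\rho:\M_p\to\R$.
\begin{enumerate}[(a)]
\item $\rho$ satisfies translation invariance, positive homogeneity and $\preceq_1$-cEMA if and only if, for some strictly positive level function $a$, it is one of the two mappings
\[
F\mapsto\VaR_{a(F)}(F),\qquad F\mapsto\max\big\{\VaR_{a(F)}(F),\,\VaR^+_{a(\delta_0)}(F)\big\}.
\]
\item $\rho$ satisfies translation invariance, positive homogeneity and $\preceq_2$-cEMA if and only if it is the mapping $F\mapsto\ES_{a(F)}(F)$ for some level function $a$.
\end{enumerate}
\end{theorem}

\begin{example}
On $\M_1$, let $a(F)=0.975$ if $\int_0^\infty x^2\,dF(x)<\infty$, and $a(F)=0.99$ otherwise. The integral equals both $2\int_0^\infty x(1-F(x))\,dx$ and $2\int_0^\infty\pi_F(x)\,dx$, so $a$ is a level function for both orders. Hence lower semicontinuity in the theorem of \cite{MWW} does more than exclude right quantiles and the mean.
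\end{example}

\subsection{Convex risk measures}

Burzoni, Munari and Wang \cite{BMW} introduced adjusted ES, which compares the ES curve of a loss with a target profile. Replacing positive homogeneity and lower semicontinuity by convexity characterizes exactly the real-valued members of this class.

\begin{theorem}\label{th:cvx}
Let $p\in[1,\infty)$. A mapping $\rho:\M_p\to\R$ satisfies translation invariance, convexity and $\preceq_2$-cEMA if and only if
\[
\rho=\sup_{\alpha\in[0,1)}\{\ES_\alpha-g(\alpha)\}
\]
for some increasing $g:[0,1)\to(-\infty,\infty]$.
\end{theorem}

\section{Concluding remarks}\label{sec:end}

The results separate the roles of the axioms in the characterization of VaR and ES.
\begin{enumerate}
\item Under lower semicontinuity, cEMA says that acceptability can be checked one confidence level at a time, with thresholds that may depend on the largest possible loss.
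\item Translation invariance and positive homogeneity make each check linear. Finiteness on unbounded losses then removes the dependence on the largest loss.
\item Given the other three axioms and $p<\infty$, lower semicontinuity makes the level independent of the tail and excludes right quantiles and the mean.
\end{enumerate}
Theorems \ref{th:nocont} and \ref{th:cvx} use finiteness on unbounded losses and do not cover $\M_\infty$. We also do not classify the functionals that satisfy cEMA and no other axiom. Lemmas \ref{lem:square} and \ref{lem:glue} hold in that generality and may be a starting point.

\appendix

\section{Combining acceptable distributions}

Throughout this appendix, $\rho:\M\to\R$ satisfies pairwise cEMA.

\begin{lemma}\label{lem:square}
Let $F,G,H\in\M$ with $u_H=\min\{u_F,u_G\}$. Suppose that, for some $\eta>0$,
\[
Q(s,t)=H+s(F-H)+t(G-H)
\]
is a nonnegative measure for all $(s,t)\in[-\eta,1]^2$. Then $\rho(F\vee G)=\max\{\rho(F),\rho(G)\}$.
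\end{lemma}

\begin{proof}
Each $Q(s,t)$ belongs to $\M$. The functions $u_F-u_H$ and $u_G-u_H$ are nonnegative and have product zero. Hence $Q$ is increasing in both arguments, $Q(1,1)=F\vee G$, and
\[
Q(s,t)\vee Q(s',t')=Q(\max\{s,s'\},\max\{t,t'\}).
\]
Let $c=\max\{\rho(F),\rho(G)\}$. Suppose that $s\in[0,1)$ and $\rho(Q(s,1))\le c$, and put $d=\min\{\eta^2,1-s\}$. The segment
\[
\{(s-dt/\eta,\ t):t\in[-\eta,1]\}
\]
lies in $[-\eta,1]^2$. Its points with $t\ge0$ lie coordinatewise below $(s,1)$, and those with $t\le0$ lie below $(1,0)$. Since $Q(1,0)=F$, consistency gives $\rho\circ Q\le c$ on the whole segment. As $Q$ is affine, pairwise cEMA applied to the two endpoints gives $\rho(Q(s+d,1))\le c$.

Starting from $Q(0,1)=G$, we reach $\rho(Q(1,1))\le c$ in finitely many steps. The reverse inequality follows from consistency.
\end{proof}

The nonnegativity assumption can be arranged by mixing with a common distribution, provided that the right tails are comparable. Write $F\lesssim G$ if $u_F\le Cu_G$ on $\R$ for some constant $C$. It suffices to check such a bound on $[x_0,\infty)$ for some $x_0<T(G)$. Indeed, $u_F/u_G$ tends to $1$ at $-\infty$ and is therefore bounded on $(-\infty,x_0]$. In particular,
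\begin{equation}\label{eq:top}
T(F)<T(G)\quad\Longrightarrow\quad F\lesssim G.
\end{equation}

\begin{lemma}\label{lem:glue}
Let $c\in\R$ and $F_j,G_j\in\M$ for $j=1,\dots,n$. Put $K_j=F_1\vee\dots\vee F_j$ and $K=K_n$. Assume that
\begin{enumerate}[(i)]
\item $F_j\preceq G_j$, $K\lesssim G_j$ and $\rho(G_j)\le c$ for every $j$;
\item for every $j<n$, there is $H_j\in\M$ with $u_{H_j}=\min\{u_{K_j},u_{F_{j+1}}\}$.
\end{enumerate}
Then there is $W\in\M$ such that $\rho((1-\theta)K+\theta W)\le c$ for all $\theta\in(0,1)$. In particular, $\rho(K)\le c$ if $\rho$ is lower semicontinuous.
\end{lemma}

Condition (ii) always holds for $i=1$.

\begin{proof}
Let $V=\frac1{2n}\sum_{j=1}^n(F_j+K_j)$, so that $V\preceq K$. We first find $B\in\M$ and $\gamma\in(0,1/2]$ such that
\[
W=(1-\gamma)B+\gamma V\preceq G_j\quad\text{for all }j.
\]
In both cases below, $B$ is supported on $(-\infty,b]$. On $[b,\infty)$ we then have $u_W=\gamma u_V\le\gamma u_K\le u_{G_j}$ for all small $\gamma$, by (i). It remains to consider $x<b$.

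If $i=1$, choose $b$ with $\sum_jG_j(b)\le1/2$. Let $B(x)=2\sum_jG_j(x)$ for $x<b$ and $B(x)=1$ for $x\ge b$. Then $B\in\M$, and $W(x)\ge B(x)/2\ge G_j(x)$ for $x<b$.

If $i=2$, choose $b<\min_j\m(G_j)$ and $B=\delta_b$. For small $\gamma$ and all $x<b$,
\[
u_W(x)\le\gamma u_V(b)+b-x\le\m(G_j)-x\le u_{G_j}(x).
\]

Now fix $\theta\in(0,1)$ and let $\Phi(P)=(1-\theta)P+\theta W$. Since $\Phi(F_j)\preceq G_j$, we have $\rho(\Phi(F_j))\le c$. For $j<n$,
\[
u_{\Phi(H_j)}=\min\{u_{\Phi(K_j)},u_{\Phi(F_{j+1})}\},\qquad \Phi(K_{j+1})=\Phi(K_j)\vee\Phi(F_{j+1}).
\]
The signed measure $Q_0(s,t)=H_j+s(K_j-H_j)+t(F_{j+1}-H_j)$ takes the values $H_j,K_j,F_{j+1},K_{j+1}$ at the corners of $[0,1]^2$, so it is nonnegative on that square. Put $\eta=\theta\gamma/(2n)$. For $(s,t)\in[-\eta,1]^2$ we have, as measures,
\[
Q_0(s,t)\ge Q_0(s_+,t_+)-\eta(K_j+F_{j+1})\ge-\theta\gamma V.
\]
Since $W\ge\gamma V$ as measures, $\Phi(Q_0(s,t))$ is nonnegative. Lemma \ref{lem:square} therefore gives
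\[
\rho(\Phi(K_{j+1}))=\max\{\rho(\Phi(K_j)),\rho(\Phi(F_{j+1}))\}.
\]
Induction yields $\rho(\Phi(K))\le c$. The last assertion follows by letting $\theta\downarrow0$.
\end{proof}

For $i=2$, condition (ii) is a real restriction, because a minimum of convex functions need not be convex. We meet it by cutting a distribution along adjacent intervals of confidence levels. Say that $\mathcal G\subseteq\M$ \emph{covers $F$ on} $I\subseteq[0,1]$ if every point of $I$ has a neighborhood in $I$ on which $E_F\le E_G$ for a single $G\in\mathcal G$. By continuity, this holds at $\alpha<1$ whenever $\ES_\alpha(F)<\ES_\alpha(G)$ for some $G\in\mathcal G$.

\begin{lemma}\label{lem:cover}
Let $i=2$ and let $I\subseteq[0,1]$ be a nondegenerate closed interval. Suppose that $\mathcal G$ covers $F\in\M$ on $I$ and that $\rho\le c$ on $\mathcal G$.
\begin{enumerate}[(a)]
\item If $I\subset(0,1)$, $T(G)>\ES_{\max I}(F)$ for all $G\in\mathcal G$, and $\rho$ is lower semicontinuous, then there is $K\in\M$ with $E_K=E_F$ on $I$ and $\rho(K)\le c$.
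\item If $I=[0,1]$ and $F\lesssim G$ for all $G\in\mathcal G$, then there is $w\in\R$ such that $\rho(F^{1-\theta,\theta w})\le c$ for all $\theta\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, there are a partition $\min I=\alpha_0<\dots<\alpha_n=\max I$ and $G_1,\dots,G_n\in\mathcal G$ such that $E_F\le E_{G_j}$ on $[\alpha_{j-1},\alpha_j]$. Choose $z$ below the means of $F,G_1,\dots,G_n$, and put $\ell_\alpha(x)=E_F(\alpha)-(1-\alpha)x$. For a closed interval $J\subseteq I$, possibly a single point, define $F_J$ by
\[
\pi_{F_J}(x)=\max\Big\{(z-x)_+,\ \max_{\alpha\in J}\ell_\alpha(x)\Big\}.
\]
The right-hand side is convex and lies between $\pi_{\delta_z}$ and $\pi_F$, so it does define a distribution in $\M_1$. Near each of $\pm\infty$ it is either affine or equal to $\pi_F$, because the maximum in \eqref{eq:conj} is attained at $F(x)$. Hence $F_J\in\M$.

Set $F_j=F_{[\alpha_{j-1},\alpha_j]}$. By \eqref{eq:conj} and the choice of $z$, we have $F_j\preceq G_j$. In the notation of Lemma \ref{lem:glue}, $K_j=F_{[\alpha_0,\alpha_j]}$ and $K=F_I$. For each $x$, the map $\alpha\mapsto\ell_\alpha(x)$ is concave. Thus, for $1\le j<n$,
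\[
\min\Big\{\max_{\alpha\in[\alpha_0,\alpha_j]}\ell_\alpha(x),\ \max_{\alpha\in[\alpha_j,\alpha_{j+1}]}\ell_\alpha(x)\Big\}=\ell_{\alpha_j}(x),
\]
and condition (ii) of Lemma \ref{lem:glue} holds with $H_j=F_{\{\alpha_j\}}$. Moreover, $\ell_\alpha\le\pi_K\le\pi_F$ for $\alpha\in I$, so \eqref{eq:conj} gives $E_K=E_F$ on $I$.

In case (a), $T(K)\le\ES_{\max I}(F)<T(G_j)$. The conclusion follows from \eqref{eq:top} and Lemma \ref{lem:glue}.

In case (b), $K=F$, and Lemma \ref{lem:glue} provides $W$ with $\rho((1-\theta)F+\theta W)\le c$ for all $\theta\in(0,1)$. Let $w=\m(W)$. By \eqref{eq:conj}, ES is concave under mixing, so
\[
\ES_\alpha((1-\theta)F+\theta W)\ge(1-\theta)\ES_\alpha(F)+\theta w,\qquad\alpha\in(0,1).
\]
That is, $F^{1-\theta,\theta w}\preceq(1-\theta)F+\theta W$, and consistency completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:main}}

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

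\medskip\noindent\underline{(d)$\Rightarrow$(c)}:
By (F1) and the properties of $\psi_\alpha$, the mapping $\rho$ is consistent and lower semicontinuous. Let $\mathcal F$ be convex with supremum $K$. Consistency gives $\sup_{\mathcal F}\rho\le\rho(K)$.

Fix $\alpha\in(0,1)$, $r<R_\alpha(K)$ and $y<T(K)$. By (F2), some $F\in\mathcal F$ has $R_\alpha(F)>r$. Since $u_K(y)>0$, some $G\in\mathcal F$ has $T(G)>y$. By (F1), the mixture $(1-\theta)F+\theta G\in\mathcal F$ satisfies both inequalities for small $\theta>0$. Hence $\sup_{\mathcal F}\rho\ge\psi_\alpha(r,y)$. Letting $r\uparrow R_\alpha(K)$ and $y\uparrow T(K)$, and then taking the supremum over $\alpha$, gives $\sup_{\mathcal F}\rho\ge\rho(K)$.

\medskip\noindent\underline{(a)$\Rightarrow$(d)}:
Define $\psi_\alpha$ by \eqref{eq:psi}. It is increasing, and it is lower semicontinuous because its strict superlevel sets are unions of open quadrants. Taking $G=F$ in \eqref{eq:psi} proves ``$\ge$'' in \eqref{eq:rep}.

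For the converse, fix $F$ and a real number $c$ exceeding the right-hand side of \eqref{eq:rep}. Then
\begin{equation}\label{eq:wit}
\begin{gathered}
\text{for all }\alpha\in(0,1),\ r<R_\alpha(F)\text{ and }y<T(F),\text{ there is }G\in\M\\
\text{with }\rho(G)\le c,\quad R_\alpha(G)>r,\quad T(G)>y.
\end{gathered}
\end{equation}
We must show that $\rho(F)\le c$. By lower semicontinuity, it suffices to find distributions $K$ with $\rho(K)\le c$ whose quantile functions converge pointwise to $F^{-1}$.

\emph{Case $i=1$.} Fix $n\ge2$ and let $r_j=F^{-1}(j/n)-1/n$ for $1\le j<n$. By \eqref{eq:wit}, choose $G_j$ with
\[
\rho(G_j)\le c,\qquad G_j^{-1}(j/n)>r_j,\qquad T(G_j)>r_{n-1}.
\]
Let $q$ be the quantile function equal to $r_1$ on $(0,1/n]$ and to $r_j$ on $(j/n,(j+1)/n]$. Define $F_j\in\M$ by $F_j^{-1}=\min\{q,G_j^{-1}\}$, and let $K=\bigvee_jF_j$. Then $K^{-1}=q$ on $(1/n,1)$ and $T(K)=r_{n-1}$. By \eqref{eq:top} and Lemma \ref{lem:glue}, $\rho(K)\le c$. As $n\to\infty$, we have $K^{-1}\to F^{-1}$ pointwise, by left-continuity of $F^{-1}$.

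\emph{Case $i=2$.} Fix $\eps\in(0,1/2)$, and let $F'=F^{1,-\eps}$ and $I=[\eps,1-\eps]$. Since $\ES_{1-\eps}(F')<T(F)$, statement \eqref{eq:wit} shows that
\[
\mathcal G=\{G\in\M:\rho(G)\le c,\ T(G)>\ES_{1-\eps}(F')\}
\]
covers $F'$ on $I$. Lemma \ref{lem:cover}(a) gives $K$ with $\rho(K)\le c$ and $E_K=E_{F'}$ on $I$. Taking left derivatives, $K^{-1}=F^{-1}-\eps$ on $(\eps,1-\eps)$. Letting $\eps\downarrow0$ finishes the proof. \qed

\section{Proofs for results in Section \ref{sec:std}}

\subsection{Proof of Theorem \ref{th:bdd}}

Sufficiency follows from Theorem \ref{th:main}, since all four properties are preserved by suprema and the suprema in (a) are finite on $\M_\infty$.

For necessity, use the functions in \eqref{eq:psi}. Translation invariance and positive homogeneity give
\[
\psi_\alpha(sr+t,sy+t)=s\psi_\alpha(r,y)+t,\qquad s>0,\ t\in\R.
\]
Put $\lambda_\alpha=-\psi_\alpha(-1,0)$. Since $\psi_\alpha(-1,0)\le\rho(\delta_0)=0$, we have $\lambda_\alpha\in[0,\infty]$, and
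\[
\psi_\alpha(r,y)=y-\lambda_\alpha(y-r),\qquad r<y<\infty.
\]
By monotonicity and lower semicontinuity, the values at $r=y$ and at $y=\infty$ are the limits as $r\uparrow y$ and as $y\uparrow\infty$, respectively. Levels with $\lambda_\alpha=\infty$ therefore contribute $-\infty$ to \eqref{eq:rep}, and $A=\{\alpha:\lambda_\alpha<\infty\}$ is nonempty. For $\alpha\in A$, monotonicity in $y$ forces $\lambda_\alpha\le1$. Hence
\[
\rho=\sup_{\alpha\in A}\{\lambda_\alpha R_\alpha+(1-\lambda_\alpha)T\},
\]
with $0\cdot\infty=0$. This proves (a). If $p<\infty$, then $\rho$ is finite at some $F$ with $T(F)=\infty$. This forces $\lambda_\alpha=1$ on $A$ and $\sup A<1$. By (F1), $\rho=R_{\sup A}$. \qed

\subsection{Proof of Theorem \ref{th:nocont}}

\noindent\emph{Sufficiency.}
Let $a$ be a level function, strictly positive if $i=1$, and let $\rho(F)=R_{a(F)}(F)$. Then $\rho$ is consistent, translation invariant and positively homogeneous. Let $\mathcal F$ be the convex hull of $F_1,\dots,F_n$, and put $K=\bigvee\mathcal F$ and $\alpha=a(K)$. For $F\in\mathcal F$ and $\theta\in(0,1)$, the mixture $F_\theta=(1-\theta)F+\frac\theta n\sum_jF_j$ satisfies $\frac\theta n u_K\le u_{F_\theta}\le u_K$. Thus $a(F_\theta)=\alpha$, and
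\[
\sup_{\mathcal F}\rho\ge\liminf_{\theta\downarrow0}R_\alpha(F_\theta)\ge R_\alpha(F).
\]
Here we used (F1), or affinity of the mean if $\alpha=0$. By (F2), $\sup_{\mathcal F}\rho\ge R_\alpha(K)=\rho(K)$, which proves cEMA. For $i=1$, a right quantile of $K$ is the maximum of the corresponding right quantiles of the $F_j$. Hence right quantiles satisfy cEMA, and the second mapping in (a) also has all three properties.

\medskip\noindent\emph{Necessity.}
Assume translation invariance, positive homogeneity and pairwise cEMA, so that $\rho(\delta_x)=x$. With $\sup\varnothing=0$, define
\[
a(F)=\sup\{\alpha\in(0,1):\rho(G)\ge R_\alpha(G)\text{ for all }G\in\M\text{ with }F\tl G\}.
\]
This map is increasing for $\tl$. Since $p<\infty$, there is $G\in\M$ with $F\preceq G$ and $T(G)=\infty$, and finiteness of $\rho(G)$ gives $a(F)<1$. So $a$ is a level function. If $a(F)>0$, left-continuity gives
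\begin{equation}\label{eq:low}
\rho(F)\ge R_{a(F)}(F).
\end{equation}
For $i=2$ this also holds when $a(F)=0$, because $\delta_{\m(F)}\preceq F$.

\medskip\noindent\underline{Step 1}: \emph{For every $F\in\M$, the following two statements hold.}
\begin{enumerate}[(A)]
\item For $\alpha\in(a(F),1)$ and $r\in\R$, there is $G\in\M$ with $\rho(G)\le0$, $F\lesssim G$ and $R_\alpha(G)>r$.
\item For $\eps>0$, there are $G\in\M$ and $\beta\in(0,1)$ with $\rho(G)\le0$, $F\lesssim G$, $G^{-1}\ge-\eps$ on $(0,1)$, and $G^{-1}\ge F^{-1}$ on $(\beta,1)$.
\end{enumerate}

For (A), the definition of $a$ gives $H$ with $F\tl H$ and $\rho(H)<R_\alpha(H)$. After a translation, $\rho(H)=0<R_\alpha(H)\le T(H)$. Take $G=H^{s,0}$ with $s$ large, so that $\rho(G)=0$ and $R_\alpha(G)>r$. If $T(F)<\infty$, then $F\lesssim G$ for large $s$ by \eqref{eq:top}. If $T(F)=\infty$, then $T(H)=\infty$. With $C$ from the relation $F\tl H$ and $s\ge\max\{C,1\}$, we get
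\[
u_F(x)\le Cu_H(x/C)\le Cu_H(x/s)\le Cu_G(x)
\]
for all large $x$. Again $F\lesssim G$.

For (B), we adapt the classical series argument for automatic continuity of positive functionals. Let $Y_\beta=(F^{-1}(U)+\eps)_+\mathbf 1_{\{U>\beta\}}$. Since $p<\infty$, we can choose $\beta_n\uparrow1$ so fast that $Z=\sum_n nY_{\beta_n}\in L^p$. Then $n\widetilde\rho(Y_{\beta_n})\le\widetilde\rho(Z)<\infty$, so $\widetilde\rho(Y_\beta)\le\eps$ for some $\beta$. Let $G$ be the distribution of $Y_\beta-\eps$. Then $\rho(G)\le0$ and both quantile bounds hold. Finally, every nonnegative increasing $\phi$ satisfies $\E[\phi(U)\mathbf 1_{\{U>\beta\}}]\ge(1-\beta)\E[\phi(U)]$. Taking $\phi=\mathbf 1_{\{F^{-1}>x\}}$ or $\phi=(F^{-1}-x)_+$ gives $u_G\ge(1-\beta)u_F$.

\medskip\noindent\underline{Step 2}: \emph{Proof of (b).}
Suppose that $\ES_{a(F)}(F)<-\eps<0$. The distribution in (B) covers $F$ near every point of $[0,a(F)]$ and near $1$. The distributions in (A) cover $F$ near every point of $(a(F),1)$. Lemma \ref{lem:cover}(b) gives $(1-\theta)\rho(F)+\theta w\le0$ for all $\theta\in(0,1)$, so $\rho(F)\le0$. By translation, $\rho(F)\le\ES_{a(F)}(F)$ for every $F$. Together with \eqref{eq:low}, this proves (b).

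\medskip\noindent\underline{Step 3}: \emph{For $i=1$, we have $\rho(F)\le\VaR^+_{a(F)}(F)$ and $a(F)>0$ for all $F$.}
By translation, the first claim follows if $F(-\eps)>a(F)$ for some $\eps>0$ implies $\rho(F)\le0$. Given such $F$ and $\eps$, choose $\theta\in(0,1)$ with $u_F(-\eps)/(1-\theta)<1-a(F)$. Define $F'\in\M$ by
\[
u_{F'}=1\ \text{ on }(-\infty,-\eps),\qquad u_{F'}=u_F/(1-\theta)\ \text{ on }[-\eps,\infty).
\]
Then $a(F')=a(F)<F'(-\eps)$. Pick $\alpha\in(a(F'),F'(-\eps))$, and apply Step 1 to $F'$. Take $G_1$ and $\beta$ from (B), and take $G_2$ from (A) with $\VaR_\alpha(G_2)>\VaR_\beta(F')$. The quantile function of $F'$ is bounded by that of $G_1$ on $(0,\alpha]\cup(\beta,1)$ and by that of $G_2$ elsewhere. Thus $F'\preceq G_1\vee G_2$.

Apply Lemma \ref{lem:glue} with $u_{F_j}=\min\{u_{F'},u_{G_j}\}$ for $j=1,2$, so that $K=F'$. It gives $W$ such that $L_t=(1-t)F'+tW$ satisfies $\rho(L_t)\le0$ for all $t\in(0,1)$. Since $\delta_{-\eps}\preceq F'$,
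\[
\lambda L_\theta+(1-\lambda)\delta_{-\eps}\preceq L_{\lambda\theta},\qquad\lambda\in(0,1].
\]
Also $\rho(\delta_{-\eps})<0$, so pairwise cEMA gives $\rho(L_\theta\vee\delta_{-\eps})\le0$. As $u_{L_\theta}\ge u_F$ on $[-\eps,\infty)$, we have $F\preceq L_\theta\vee\delta_{-\eps}$. Hence $\rho(F)\le0$.

For the second claim, take $F\in\M$ with support bounded above and unbounded below. Then $a(F)=a(\delta_0)$ and $\VaR_0^+(F)=-\infty$. As $\rho(F)$ is finite, the first claim forces $a(\delta_0)>0$.

\medskip\noindent\underline{Step 4}: \emph{For $i=1$, if $\rho(F)>\VaR_\alpha(F)$ for some $F$, where $\alpha=a(F)$, then $\rho\ge\VaR^+_\alpha$ on $\M$.}
After a translation, $\VaR_\alpha(F)=0<\rho(F)$, so $u_F(0)\le1-\alpha$. Choose $r>0$ with $u_F(r)<1-\alpha$. If the conclusion fails, translation and scaling give $G$ with $\rho(G)=0$ and $\VaR^+_\alpha(G)\ge r$. Thus $u_G\ge1-\alpha$ on $(-\infty,r)$. Define $P,Q\in\M$ by
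\[
\begin{array}{c|ccc}
 & x<0 & 0\le x<r & x\ge r\\ \hline
u_P(x) & 1 & u_F(r) & u_F(x)\\
u_Q(x) & u_G(x) & 1-\alpha & 0
\end{array}
\]
Then $F\preceq P\vee Q$ and $Q\preceq G$, so $\rho(Q)\le0$. For $\lambda\in(0,1]$, the mixture $L=\lambda P+(1-\lambda)Q$ satisfies $L\tl F$ and $L(0)>\alpha\ge a(L)$. Step 3 gives $\rho(L)\le0$. Pairwise cEMA now yields $\rho(F)\le\rho(P\vee Q)\le0$, a contradiction.

\medskip\noindent\underline{Step 5}: \emph{Proof of (a).}
If \eqref{eq:low} is always an equality, then $\rho$ is the first mapping in (a). Otherwise, consider any $F$ for which it is strict. Step 4 gives $\rho\ge\VaR^+_{a(F)}\ge\VaR_{a(F)}$ on $\M$. By the definition of $a$, it follows that $a(\delta_0)\ge a(F)$, and hence $a(F)=a(\delta_0)$. Thus $\rho\ge\VaR^+_{a(\delta_0)}$ everywhere, and by Step 3 equality holds wherever \eqref{eq:low} is strict. Therefore $\rho$ is the second mapping in (a). \qed

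\subsection{Proof of Theorem \ref{th:cvx}}

Sufficiency follows from (F2), since the three properties are preserved by suprema. For necessity, we use the fact that a real-valued, monotone, convex functional on a Banach lattice is norm continuous \cite[Proposition 3.1]{RS}. Define
\[
g(\alpha)=\sup\{\ES_\alpha(G):\rho(G)<0\},\qquad\sigma=\sup_{\alpha\in[0,1)}\{\ES_\alpha-g(\alpha)\}.
\]
The function $g$ is increasing. Translation invariance gives $g>-\infty$ and $\sigma\le\rho$. Consistency gives $\rho\ge\m+\rho(\delta_0)$, so $g(0)<\infty$ and $\sigma$ is real-valued. Hence both $\widetilde\rho$ and $\widetilde\sigma$ are continuous on $L^p$.

Let $F\in\M_\infty$ with $\sigma(F)<0$. For each $\alpha\in[0,1)$, there is $G$ with $\rho(G)<0$ and $\ES_\alpha(G)>\ES_\alpha(F)$. Replace $G$ by the distribution of $G^{-1}(U)-\eps\log(1-U)$ with $\eps>0$ small. By continuity, both inequalities persist, and now $T(G)=\infty$. Each such $G$ satisfies $F\lesssim G$, and $E_F\le E_G$ near $1$. These distributions therefore cover $F$ on $[0,1]$. Lemma \ref{lem:cover}(b) and continuity give $\rho(F)\le0$.

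By translation invariance, $\rho=\sigma$ on $\M_\infty$. Since $L^\infty$ is dense in $L^p$, the equality extends to $\M_p$. \qed

\end{document}
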